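# A Short Proof of Spectrum Insensitive Sparse Recovery with Iterative Affine Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the recovery guarantee stated by Cleju and Ciocoiu for the Iterative Affine Projection algorithm. For an $s$-sparse signal, noiseless measurements and unit step size, each iteration multiplies the error by at most $2\delta$, where $\delta$ is the restricted isometry constant of order $2s$ of the dictionary's right singular matrix. Convergence is therefore linear when $\delta<1/2$. The proof is a single chain of three inequalities, with no objective function and no submatrices, and it avoids an invalid step in the original argument. A separate argument, also for noiseless sparse signals, gives a geometrically decaying error bound for $\delta<2/3$ and any step size in $(0,2)$. The constant $2/3$ cannot be increased.**

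## I. Introduction

Sparse signal recovery [1], [2] asks for a vector $\mathbf{x}^*\in\mathbb{R}^n$ that is $s$-sparse, i.e. has at most $s$ non-zero entries, given a dictionary $A\in\mathbb{R}^{m\times n}$ and the measurements

$$\mathbf{y}=A\mathbf{x}^*.$$

Guarantees for this problem commonly rely on the Restricted Isometry Property (RIP) [3]. The RIP constant $\delta_t^B$ of a matrix $B$ is the smallest $\delta\ge 0$ for which all $t$-sparse vectors $\mathbf{z}$ satisfy

$$(1-\delta)\|\mathbf{z}\|^2\le\|B\mathbf{z}\|^2\le(1+\delta)\|\mathbf{z}\|^2.$$

All norms in this paper are Euclidean.

Cleju and Ciocoiu [4] study Iterative Affine Projection (IAP), a relative of Iterative Hard Thresholding (IHT) [5]. Their main theorem says that, for a reduced singular value decomposition (SVD) $A=USV^T$, IAP with unit step size converges linearly to $\mathbf{x}^*$ whenever

$$\delta:=\delta_{2s}^{V^T}<\frac12. \tag{1}$$

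Their argument asserts a contraction factor of $2\delta$. One of its steps is invalid, as we show in Section III, and the direct repair covers only $\delta<1/4$.

Convergence under (1) is nevertheless known, because the unit step iteration has appeared under other names. Qiu and Dogandžić [6, Theorem 3] prove exact recovery for their ECME algorithm under an equivalent condition. Hesse, Luke and Neumann [7, Sec. 3.4] treat the iteration as alternating projections and obtain linear convergence from the descent analysis of IHT [8]–[10]. This is the simplest complete proof that we know of. It follows the decrease of a least-squares objective and gives the factor $\sqrt{\delta/(1-\delta)}$.

In this paper we compare two consecutive errors directly, which proves the theorem together with the asserted factor $2\delta$. We borrow from Foucart [11] the idea of squaring and expanding the best approximation inequality, which he uses to analyze IHT under $\delta_{3s}^A<1/2$. Our additional observation is that, for IAP, the inner product in this expansion is exactly the inner product of the current error with the next one.

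## II. The Iterative Affine Projection Algorithm

Throughout, the SVD $A=USV^T$ retains only the non-zero singular values, so that

$$P=I-A^\dagger A=I-VV^T$$

is the orthogonal projector on the null space of $A$. When $A$ has full row rank, $V^T$ is the $m\times n$ matrix of [4]. Full row rank is implicit there, through the identity $A^\dagger A=VV^T$.

For an index set $T$, we write $T_c$ for its complement and $\mathbf{x}_T$ for the vector that equals $\mathbf{x}$ on $T$ and vanishes elsewhere.

**Algorithm 1** Iterative Affine Projection [4]

**Input:** dictionary $A$, measurements $\mathbf{y}$, sparsity $s\le n$, step size $\mu$

Set $\mathbf{x}^0\leftarrow A^\dagger\mathbf{y}$. For $k=0,1,2,\dots$:

1. **Select** the positions $T^k$ of $s$ entries of $\mathbf{x}^k$ of largest magnitude, breaking ties arbitrarily.
2. **Shrink** the other entries: $\mathbf{v}^k\leftarrow\mathbf{x}^k-\mu\,\mathbf{x}^k_{T_c^k}$.
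3. **Project** on the solution space: $\mathbf{x}^{k+1}\leftarrow\mathbf{x}^0+P\mathbf{v}^k$.

By the choice of $T^k$, the vector $\mathbf{x}^k_{T^k}$ is a nearest $s$-sparse vector to $\mathbf{x}^k$. For $\mu=1$ this vector is $\mathbf{v}^k$.

Since $\mathbf{x}^0=A^\dagger A\mathbf{x}^*=\mathbf{x}^*-P\mathbf{x}^*$, the projection step reads

$$\mathbf{x}^{k+1}-\mathbf{x}^*=P(\mathbf{v}^k-\mathbf{x}^*), \tag{2}$$

and every error $\mathbf{x}^k-\mathbf{x}^*$ lies in the null space of $A$.

## III. Theoretical guarantee for exact recovery

The following is Theorem III.1 of [4], with the contraction factor included in the statement.

**Theorem III.1.** *Let $\mathbf{x}^*$ be $s$-sparse, $\mathbf{y}=A\mathbf{x}^*$ and $\delta=\delta_{2s}^{V^T}$. For every $k\ge0$, the IAP iterates with $\mu=1$ satisfy*

$$\|\mathbf{x}^{k+1}-\mathbf{x}^*\|\le 2\delta\,\|\mathbf{x}^k-\mathbf{x}^*\|. \tag{3}$$

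*In particular, they converge linearly to $\mathbf{x}^*$ if $\delta<1/2$.*

*Proof.* Put $\mathbf{e}=\mathbf{x}^k-\mathbf{x}^*$ and $\mathbf{u}=\mathbf{v}^k-\mathbf{x}^*$. By (2), the next error is $P\mathbf{u}$.

The vector $\mathbf{u}$ is $2s$-sparse, so the RIP gives

$$\|P\mathbf{u}\|^2=\|\mathbf{u}\|^2-\|V^T\mathbf{u}\|^2\le\delta\|\mathbf{u}\|^2. \tag{4}$$

Since $\mathbf{v}^k$ is at least as close to $\mathbf{x}^k$ as $\mathbf{x}^*$ is, we have $\|\mathbf{u}-\mathbf{e}\|^2\le\|\mathbf{e}\|^2$, that is, $\|\mathbf{u}\|^2\le2\langle\mathbf{u},\mathbf{e}\rangle$. Using $\mathbf{e}=P\mathbf{e}$ and the Cauchy–Schwarz inequality, we obtain

$$\|P\mathbf{u}\|^2\le\delta\|\mathbf{u}\|^2\le2\delta\langle\mathbf{u},\mathbf{e}\rangle=2\delta\langle P\mathbf{u},\mathbf{e}\rangle\le2\delta\,\|P\mathbf{u}\|\,\|\mathbf{e}\|. \tag{5}$$

Hence $\|P\mathbf{u}\|\le2\delta\|\mathbf{e}\|$, which is (3). □

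**Comparison with earlier proofs.** Applied to IAP, the descent argument of [7]–[10] introduces the objective $f(\mathbf{v})=\frac12\|V^T(\mathbf{v}-\mathbf{x}^*)\|^2$ and identifies the $\mathbf{v}^k$ with projected gradient iterates for $f$. It then bounds $f$ by a quadratic surrogate, shows that thresholding minimizes the surrogate, and estimates the surrogate at $\mathbf{x}^*$ by the RIP. The outcome is

$$f(\mathbf{v}^{k+1})\le\frac{\delta}{1-\delta}\,f(\mathbf{v}^k),$$

which is finally converted into a bound on the error. These steps can be condensed, but $f$ remains as an intermediate quantity and the factor for the error is $\sqrt{\delta/(1-\delta)}$. The chain (5) dispenses with the objective, the surrogate and the conversion. Its factor is also smaller for all $0<\delta<1/2$, because $4\delta(1-\delta)<1$. At $\delta=0.1$, for example, it is $1/5$ instead of $1/3$.

In the argument of [11], the inner product $\langle\mathbf{u},\mathbf{e}\rangle$ is estimated on the union of three supports, which brings in $\delta_{3s}$. The condition of order $2s$ obtained there is $\delta_{2s}<1/4$. The equality in (5) makes this estimate unnecessary, so the definition of the RIP is applied just once, to one vector.

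**The original argument.** The proof in [4] multiplies the triangle inequality bound $\|\mathbf{u}\|\le2\|\mathbf{e}\|$ by the claimed bound $\|P\mathbf{u}\|\le\delta\|\mathbf{u}\|$. The latter is obtained by restricting both the rows and the columns of $P$ to a set of at most $2s$ indices. The rows cannot be restricted, because $P\mathbf{u}$ need not be sparse.

For a counterexample, let the null space of $A$ be spanned by one vector $\mathbf{w}$. Then $P=\mathbf{w}\mathbf{w}^T/\|\mathbf{w}\|^2$, and therefore

$$\delta=\max_{|L|\le2s}\frac{\|\mathbf{w}_L\|^2}{\|\mathbf{w}\|^2}. \tag{6}$$

Take $s=1$, $\mathbf{w}=(1,1,1,1,1)$ and $\mathbf{x}^*=(5,0,0,0,0)$, so that $\delta=2/5$. We find $\mathbf{x}^0=(4,-1,-1,-1,-1)$ and $\mathbf{u}=(-1,0,0,0,0)$. Thus $\|P\mathbf{u}\|=1/\sqrt5>2/5=\delta\|\mathbf{u}\|$.

By (4), the correct factor in this step is $\sqrt\delta$. The original argument then yields $2\sqrt\delta$, as in [12, Theorem 2.1 and Lemma 3.6], and requires $\delta<1/4$.

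## IV. Sharpness results

The proof of the main theorem is complete, and does not depend on this section. We now determine how far the constant in (1) can be raised. This takes a longer argument, which follows the entries outside $T^k$ instead of the error.

The comparison of missed and wrongly selected entries used below is standard in the analysis of thresholding [13], [14]. The closest result known to us is due to Zhang [15], who proves linear convergence of rank-constrained projected gradient descent, for suitable step sizes, when the restricted condition number is below $3$. The corresponding condition here is $1/(1-\delta)<3$. As in [15], we combine a decrease estimate with a lower bound on the length of each step.

**Theorem IV.1.** *Let $\mathbf{x}^*$ be $s$-sparse and $\mathbf{y}=A\mathbf{x}^*$. Suppose that $\delta=\delta_{2s}^{V^T}<2/3$ and $0<\mu<2$, and put $c=1-\frac32\delta$. For every $k\ge0$, the IAP iterates satisfy*

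$$\|\mathbf{x}^k-\mathbf{x}^*\|\le\frac1c\,\bigl(1-\mu(2-\mu)c^2\bigr)^{k/2}\,\|\mathbf{x}^0-\mathbf{x}^*\|. \tag{7}$$

*Proof.* Let $\mathbf{r}^k=\mathbf{x}^k_{T_c^k}$. Fix $k$ and write $\mathbf{x}=\mathbf{x}^k$, $\mathbf{r}=\mathbf{r}^k$ and $\mathbf{e}=\mathbf{x}-\mathbf{x}^*$. Choose a set $T$ of exactly $s$ indices containing the support of $\mathbf{x}^*$, and put

$$M=T\setminus T^k,\qquad F=T^k\setminus T,\qquad L=T\cup T^k.$$

The sets $M$ and $F$ have equal size, so the selection rule gives $\|\mathbf{x}_M\|\le\|\mathbf{x}_F\|=\|\mathbf{e}_F\|$. They are disjoint subsets of $L$, so $\|\mathbf{e}_F\|\,\|\mathbf{e}_M\|\le\frac12\|\mathbf{e}_L\|^2$. Since $\mathbf{r}=\mathbf{e}_{L_c}+\mathbf{x}_M$, it follows that

$$\langle\mathbf{r},\mathbf{e}\rangle\ge\|\mathbf{e}_{L_c}\|^2-\|\mathbf{e}_F\|\,\|\mathbf{e}_M\|\ge\|\mathbf{e}\|^2-\tfrac32\|\mathbf{e}_L\|^2.$$

Inequality (4) holds for every $2s$-sparse vector. Applying it to $\mathbf{e}_L$ gives $\|\mathbf{e}_L\|^2=\langle P\mathbf{e}_L,\mathbf{e}\rangle\le\sqrt\delta\,\|\mathbf{e}_L\|\,\|\mathbf{e}\|$, and so $\|\mathbf{e}_L\|^2\le\delta\|\mathbf{e}\|^2$. Therefore $\langle P\mathbf{r},\mathbf{e}\rangle=\langle\mathbf{r},\mathbf{e}\rangle\ge c\|\mathbf{e}\|^2$, and

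$$c\|\mathbf{e}\|\le\|P\mathbf{r}\|\le\|\mathbf{r}\|\le\|\mathbf{e}\|. \tag{8}$$

The last inequality holds because $\|\mathbf{r}\|$ is the distance from $\mathbf{x}$ to the set of $s$-sparse vectors.

By (2), we have $\mathbf{x}^{k+1}=\mathbf{x}-\mu P\mathbf{r}$. Comparing this point with the $s$-sparse vector $\mathbf{x}-\mathbf{r}$, and using $\|P\mathbf{r}\|\ge c\|\mathbf{r}\|$ from (8), we get

$$\begin{aligned}\|\mathbf{r}^{k+1}\|^2&\le\|\mathbf{r}-\mu P\mathbf{r}\|^2\\&=\|\mathbf{r}\|^2-\mu(2-\mu)\|P\mathbf{r}\|^2\\&\le\bigl(1-\mu(2-\mu)c^2\bigr)\|\mathbf{r}^k\|^2.\end{aligned}$$

Iterating this bound, and applying (8) at steps $k$ and $0$, proves (7). □

No larger constant can replace $2/3$ in this theorem, even with the least-squares initialization and in the absence of ties.

**Proposition IV.2.** *For every integer $q\ge2$, there are a full row rank matrix $A$ and a $2$-sparse signal $\mathbf{x}^*$ with*

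$$\delta_4^{V^T}=\frac23+\frac{2}{3q^2}$$

*such that IAP with $s=2$ and any step size stays forever at $\mathbf{x}^0\ne\mathbf{x}^*$.*

*Proof.* Let $n=q^2+2$, and let $A$ be an $(n-1)\times n$ matrix whose null space is spanned by $\mathbf{w}=(q,q,1,\dots,1)$. Then $\|\mathbf{w}\|^2=3q^2$, and (6) gives the stated constant. Take

$$\mathbf{x}^*=(2q-1/q,\;0,\;q^2+1,\;0,\dots,0).$$

Since $\langle\mathbf{x}^*,\mathbf{w}\rangle=3q^2$, we have $P\mathbf{x}^*=\mathbf{w}$ and

$$\mathbf{x}^0=\mathbf{x}^*-\mathbf{w}=(q-1/q,\;-q,\;q^2,\;-1,\dots,-1).$$

The only possible selection is $T^0=\{2,3\}$, and

$$\langle\mathbf{r}^0,\mathbf{w}\rangle=q(q-1/q)-(q^2-1)=0.$$

Hence $\mathbf{x}^1=\mathbf{x}^0-\mu P\mathbf{r}^0=\mathbf{x}^0$, and the same step repeats at every iteration. □

## V. Conclusions

This paper proves the IAP guarantee for noiseless sparse signals, with unit step size and $\delta_{2s}^{V^T}<1/2$, from the definition of the RIP, the nearest point property of hard thresholding and the Cauchy–Schwarz inequality. Because every error lies in the null space of the dictionary, these three facts form a single chain, which gives the contraction factor $2\delta_{2s}^{V^T}$ asserted in [4].

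A longer argument gives a geometric error bound for $\delta_{2s}^{V^T}<2/3$ and all step sizes in $(0,2)$, and this threshold is the best possible. Neither bound involves the non-zero singular values of the dictionary.
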